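# THE ROLE OF THE SPLITTING IN THE PALAIS-SMALE CONDITION FOR SUMS OF LOCALLY LIPSCHITZ AND CONVEX FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

The weighted Palais-Smale condition for $I=\Phi+\Psi$, with $\Phi$ locally Lipschitz and $\Psi$ convex, lower semicontinuous, and proper, depends on the splitting $(\Phi,\Psi)$ and not only on $I$. We compare it, in separable Banach spaces, with the intrinsic condition given by the Clarke-Rockafellar derivative of $I$. If $I$ is Lipschitz on its domain near every point where $\Psi$ has a subgradient, we construct a splitting for which the two conditions agree for all weights. For a functional of class $C^1$ on an open domain, this splitting gives exactly Zhong's condition. The Lipschitz hypothesis cannot be dropped even at one point: in infinite dimensions, the intrinsic condition may then hold while the other fails for every splitting and every weight. The same happens for a Lipschitz perturbation of the $H^1$ energy on $L^2(\mathbb R^m)$.

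## 1. Introduction

Let $X$ be a real Banach space. We study functionals $I:X\to\mathbb R\cup\{+\infty\}$ which can be written as

$$I=\Phi+\Psi, \tag{1.1}$$

where $\Phi:X\to\mathbb R$ is locally Lipschitz and $\Psi$ is convex, lower semicontinuous (l.s.c.), and proper. Any such pair $(\Phi,\Psi)$ is called a *splitting* of $I$, and $D$ denotes the effective domain of $I$. A critical point theory for this class was developed in [14]; see [17] for a recent use.

For $u\in D$, let $\sigma_{\Phi,\Psi}(u)$ be the least $\epsilon\ge0$ such that

$$\Phi^0(u;v-u)+\Psi(v)-\Psi(u)\ge-\epsilon\|v-u\|,\quad\forall v\in X, \tag{1.2}$$

or $+\infty$ if there is none. Here $\Phi^0$ is Clarke's directional derivative [7]. The zeros of $\sigma_{\Phi,\Psi}$ are the *critical points of the splitting*. A *weight* is a continuous nondecreasing function $h:[0,+\infty)\to[0,+\infty)$ with $\int_0^{+\infty}dr/(1+h(r))=+\infty$.

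*Definition 1.1* (Motreanu, Motreanu, and Paşca [13]). The splitting $(\Phi,\Psi)$ satisfies $(PS)_h$ if every sequence $(u_n)\subset D$ with $I(u_n)$ bounded and $(1+h(\|u_n\|))\,\sigma_{\Phi,\Psi}(u_n)\to0$ has a convergent subsequence.

It is proved in [13] that this condition, together with $\liminf_{\|u\|\to\infty}I(u)>-\infty$, implies coercivity. The definition was designed to contain both the condition of [14] and that of Zhong [20], in which $\|I'(u_n)\|$ takes the place of $\sigma_{\Phi,\Psi}(u_n)$; see also [18]. The agreement with Zhong's condition is observed in [13] for $\Psi=0$ and $\Phi\in C^1(X;\mathbb R)$.

However, Definition 1.1 concerns the pair $(\Phi,\Psi)$. For instance, $0$ is a critical point of the splitting $u=(u-|u|)+|u|$ of the identity on $\mathbb R$. A condition involving $I$ alone is obtained from Rockafellar's derivative [16],

$$I^\uparrow(u;\zeta)=\sup_{\eta>0}\ \limsup_{\substack{w\to u,\ I(w)\to I(u)\\ t\to0^+}}\ \inf_{\|\zeta'-\zeta\|<\eta}\frac{I(w+t\zeta')-I(w)}{t}, \tag{1.3}$$

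which equals $I^0(u;\zeta)$ when $I$ is Lipschitz near $u$. Let $\sigma_I(u)$ be the least $\epsilon\geq 0$ such that $I^\uparrow(u;\zeta)\ge-\epsilon\|\zeta\|$ for all $\zeta\in X$, or $+\infty$ if there is none.

*Definition 1.2.* The functional $I$ satisfies the *intrinsic* $(PS)_h$ condition if the requirement of Definition 1.1 holds with $\sigma_I$ in place of $\sigma_{\Phi,\Psi}$.

For locally Lipschitz $I$ and $h=0$, this is Chang's condition [6]. If $D$ is open and $I\in C^1(D)$, it is Zhong's. Every splitting satisfies

$$\sigma_{\Phi,\Psi}\le\sigma_I\quad\text{on }D, \tag{1.4}$$

so Definition 1.1 implies Definition 1.2. We ask whether the converse holds once the splitting is well chosen. In other words, can the structure (1.1) be used without creating spurious critical points or spurious Palais-Smale sequences?

In separable spaces, we prove that it can whenever $I$ is Lipschitz on $D$ near the points where $\Psi$ has a subgradient (Theorem 2.1). This includes all functionals of type (1.1) with open domain. Without that hypothesis the answer is negative (Theorems 2.3 and 2.4). We also determine when every splitting satisfies Definition 1.1 (Proposition 2.5).

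Earlier work compares the two sides of (1.4) for a fixed splitting. The inequality follows from Rockafellar's sum rule [16], and it is an equality in Szulkin's setting $\Phi\in C^1(X;\mathbb R)$ [19]. We know of no result that optimizes over the splittings. The closest analogues concern differences of convex functions. There the dependence of criticality on the decomposition is familiar [15]. Moreover, Kopecká and Malý [12] found such a function on $\mathbb R^2$ which is strictly differentiable at a point where none of its control functions is.

Several of our tools are classical: product measures for Gâteaux differentiability [1], control functions [10], and extension by infimal convolution [11]. Smooth convex approximation in the uniform norm, as in [2], is not sufficient here, since the new convex part must differ from $\Psi$ by a function which is locally Lipschitz up to the boundary of $D$. We therefore smooth $\Psi$ only away from its singular set, and we average over the place where the smoothing stops.

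Section 2 states the results. Theorem 2.1 is proved in Section 3, and the remaining results in Section 4.

## 2. Main results

Set $D_0=\{u\in D:\partial\Psi(u)\ne\emptyset\}$. By the Hahn-Banach theorem, $u\in D_0$ if and only if $\Psi(v)-\Psi(u)\ge-c\|v-u\|$ for some $c$ and all $v$. By convexity, it is enough that this hold for $v$ near $u$. Hence $D_0$ does not depend on the splitting, and it is exactly the set where $\sigma_{\Phi,\Psi}$ is finite. Our hypothesis is the following.

**(L)** The restriction of $I$ to $D$ is Lipschitz near every point of $D_0$.

THEOREM 2.1. *Let $X$ be separable and let $I$ be of type (1.1) and satisfy (L). For every splitting $(\Phi,\Psi)$ and every $M>0$, there is a splitting $(\tilde\Phi,\tilde\Psi)$ of $I$ such that, on $D$,*

$$\sigma_{\Phi,\Psi}\le\sigma_{\tilde\Phi,\tilde\Psi},\qquad \min\{\sigma_{\tilde\Phi,\tilde\Psi},M\}=\min\{\sigma_I,M\}. \tag{2.1}$$

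Hypothesis (L) holds in each of the following cases:

- $D$ is open. By Baire's theorem, this covers every functional of type (1.1) which is Gâteaux differentiable on its domain.
- More generally, $D$ has interior points and $\Psi$ has no subgradient on the boundary of $D$.
- $\Psi$ is the sum of a continuous convex function and the indicator of a closed convex set, whose interior may be empty.
- $X=\mathbb R$.

We do not know whether separability is needed in Theorem 2.1.

COROLLARY 2.2. *Let $X$ be separable and let $I$ be of type (1.1) and satisfy (L). There is a splitting whose critical points are the zeros of $\sigma_I$ and which, for each weight $h$, satisfies $(PS)_h$ if and only if $I$ satisfies the intrinsic $(PS)_h$ condition. If $D$ is open and $I\in C^1(D)$, then for this splitting Definition 1.1 is equivalent to Zhong's condition.*

*Proof.* Take $M=1$ in Theorem 2.1. Along a sequence as in Definition 1.1 or 1.2, the corresponding slope tends to $0$. By (2.1), the two slopes agree from some index on. $\square$

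The next result shows that Theorem 2.1 can break down when (L) fails at a single point.

THEOREM 2.3. *Let $X$ be separable with $\dim X\ge2$. There are a functional $I$ of type (1.1) and a constant $c>0$ such that:*

(i) *$D$ is closed and bounded and has interior points, $0\in D$, and $I|_D$ is nonnegative, bounded, continuous, and locally Lipschitz on $D\setminus\{0\}$;*

(ii) *$\sigma_I(u)\ge c\|u\|$ on $D$, so $I$ satisfies the intrinsic $(PS)_h$ condition for every weight;*

(iii) *for every splitting of $I$, the critical points are dense in a nonempty open piece of a smooth hypersurface lying in the interior of $D$.*

*In particular, if $\dim X=\infty$, then no splitting of $I$ satisfies $(PS)_h$ for any weight.*

The failure also occurs for a standard convex part, although in this case a best splitting exists.

THEOREM 2.4. *Let $X=L^2(\mathbb R^m)$. Let $\Psi(u)=\frac12\int(|\nabla u|^2+u^2)$ on $H^1(\mathbb R^m)$ and $\Psi=+\infty$ elsewhere.*

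(i) *For every locally Lipschitz $\Phi$, each splitting $(\tilde\Phi,\tilde\Psi)$ of $\Phi+\Psi$ satisfies $\sigma_{\tilde\Phi,\tilde\Psi}\le\sigma_{\Phi,\Psi}$.*

(ii) *There is a Lipschitz function $\Phi\ge0$ such that $I=\Phi+\Psi$ satisfies $\sigma_I(u)\ge\|u\|/4$ on $D$, while every $u\in H^2(\mathbb R^m)$ with $\|u-\Delta u\|\le1$ is a critical point of every splitting of $I$. No splitting of $I$ satisfies $(PS)_h$ for any weight.*

Finally, the least favorable splittings reduce Definition 1.1 to plain compactness.

PROPOSITION 2.5. *Let $X$ be separable, let $I$ be of type (1.1), and let $h$ be a weight. All splittings of $I$ satisfy $(PS)_h$ if and only if every sequence $(u_n)$ with $I(u_n)$ bounded has a convergent subsequence.*

## 3. Proof of Theorem 2.1

For $u,v\in D$, put

$$J(u;v)=\Phi^0(u;v-u)+\Psi'(u;v-u),$$

where $\Psi'$ is the one-sided directional derivative. For a second splitting we write $\tilde J$. Replacing $v$ by $u+t(v-u)$ and letting $t\to0^+$, we see that (1.2) is equivalent to

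$$J(u;v)\ge-\epsilon\|v-u\|,\quad\forall v\in D. \tag{3.1}$$

The choice $\zeta'=v-w$ in (1.3) and the convexity of $\Psi$ give

$$I^\uparrow(u;v-u)\le\limsup_{\substack{w\to u,\ I(w)\to I(u)\\ t\to0^+}}\frac{I(w+t(v-w))-I(w)}{t}\le\Phi^0(u;v-u)+\Psi(v)-\Psi(u), \tag{3.2}$$

which proves (1.4).

If $f$ is defined on a convex set $E$ and is Lipschitz on $E$ near $u\in E$, we set, for $v\in E$,

$$f^*(u;v)=\limsup_{\substack{w\to u,\ w\in E\\ t\to0^+}}\frac{f(w+t(v-w))-f(w)}{t}.$$

LEMMA 3.1. *Assume that $I|_D$ is Lipschitz near $u\in D$. Then $I^*(u;v)\le J(u;v)$ for all $v\in D$. If $I^*(u;v)\ge-\epsilon\|v-u\|$ for all $v\in D$, then $\sigma_I(u)\le\epsilon$.*

*Proof.* The difference quotients of $\Psi$ increase with $t$, and $\Psi|_D$ is continuous near $u$. Hence $\Psi^*(u;v)\le\Psi'(u;v-u)$. Since also $(\Phi|_D)^*(u;v)\le\Phi^0(u;v-u)$, the first claim follows.

For the second, let $L$ be a Lipschitz constant of $I|_D$ near $u$, and fix $\zeta\in X$ and $\eta>0$. If no vector $r(v-u)$ with $r>0$ and $v\in D$ satisfies $\|r(v-u)-\zeta\|<\eta$, then taking $w=u$ in (1.3) gives $I^\uparrow(u;\zeta)=+\infty$. Otherwise fix such $r$ and $v$. For $w\in D$ near $u$, small $t>0$, and $\|\zeta'-\zeta\|<\eta$, we have

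$$I(w+t\zeta')\ge I(w+tr(v-w))-3L\eta t,$$

the left side being $+\infty$ if $w+t\zeta'\notin D$. Thus

$$I^\uparrow(u;\zeta)\ge rI^*(u;v)-3L\eta\ge-\epsilon(\|\zeta\|+\eta)-3L\eta.$$

It remains to let $\eta\to0^+$. $\square$

LEMMA 3.2. *Let $C\subset X$ be nonempty, closed, and convex. Every locally Lipschitz $f:C\to\mathbb R$ has a locally Lipschitz extension $\hat f:X\to\mathbb R$ with $\hat f^{\,0}(u;v-u)\le f^*(u;v)$ for all $u,v\in C$.*

*Proof.* Cover $C$ by open balls $U_i$ centered in $C$ such that $f$ is $L_i$-Lipschitz on $C\cap U_i$. The function

$$f_i(x)=\inf_{w\in C\cap U_i}\big(f(w)+(L_i+1)\|x-w\|\big)$$

is Lipschitz on $X$ and equals $f$ on $C\cap U_i$. Let $u\in C\cap U_i$, $x\to u$, and $t\to0^+$, and choose $w$ realizing the infimum up to $t^2$. Comparison with $u$ gives $\|w-u\|\le2(L_i+1)\|x-u\|+t^2$, so $w\to u$. Eventually $w+t(v-w)\in C\cap U_i$, and then

$$f_i(x+t(v-x))-f_i(x)\le f(w+t(v-w))-f(w)+t^2.$$

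Hence $f_i^0(u;v-u)\le f^*(u;v)$.

Add the set $X\setminus C$, with the function $0$, to the cover. Take a locally finite, locally Lipschitz partition of unity $(\chi_i)$ with supports in the sets of the cover, and put $\hat f=\sum\chi_if_i$. Near $u\in C$,

$$\hat f-\sum\chi_i(u)f_i=\sum(\chi_i-\chi_i(u))(f_i-f(u)),$$

where the sums run over the finitely many $i$ with $u\in\operatorname{supp}\chi_i$. Both factors in each term on the right vanish at $u$. So the Lipschitz constant of the right side on $B(u,r)$ tends to $0$ with $r$. It follows that $\hat f^{\,0}(u;\cdot)\le\sum\chi_i(u)f_i^0(u;\cdot)$, which gives the claim. $\square$

We say that a function $g$, Lipschitz near $u$, is *strictly differentiable* at $u$ if, for every $\zeta$, the quotient $(g(x+t\zeta)-g(x))/t$ tends to $g'(u)\zeta$ as $x\to u$ and $t\to0^+$. A continuous convex function has this property wherever it is Gâteaux differentiable [7, Section 2.2].

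We now prove the theorem in five steps.

*Step 1: the region to be smoothed.* Let $C$ be the closure of $D$, and let $R$ be the set of points of $D$ near which $I|_D$ is Lipschitz. If $I$ is Lipschitz on $D\cap B(u,r)$, then lower semicontinuity gives $C\cap B(u,r)\subset D$. Thus $R$ is relatively open in $C$, and $S=C\setminus R$ is closed. By (L) and the Brøndsted-Rockafellar theorem [5], $R\supset D_0\neq\emptyset$.

The set

$$A=\{u\in D:\sigma_{\Phi,\Psi}(u)\le M\}$$

is closed in $X$. Indeed, let $u_n\in A$ tend to $u$. Since $\Psi$ is l.s.c. and $\Phi^0$ is upper semicontinuous, (1.2) yields

$$\Psi(u)\le\Psi(v)+\Phi^0(u;v-u)+M\|v-u\|,\quad\forall v\in D,$$

so $u\in A$. As $A\subset D_0\subset R$, there is a continuous $\lambda:X\to[0,1]$ which equals $1$ on $A$ and $0$ on a neighborhood of $S$.

The slopes commute with translations, so we may assume that $0\in R$. Steps 2 and 3 take place in the closed linear span $Y$ of $D$. Being separable, $Y$ has an equivalent norm $|\cdot|$ which is Gâteaux differentiable off the origin [8, Chapter II]. Balls in these two steps refer to this norm.

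*Step 2: a convex smoothing inside $D$.* Choose $\rho>0$ such that $K=C\cap\overline B(0,\rho)$ lies in $D$ and $\Psi$ is bounded on $K$. Let $(d_n)$ be dense in $K$; its linear span is dense in $Y$. Let $t_n$ be independent random variables, uniformly distributed on $[0,1]$, and put $\xi=\sum_{n\ge1}2^{-n}t_nd_n\in K$. Define

$$G(x,s)=(1+s)\,\mathbb E\,\Psi\Big(\frac{x+s\xi}{1+s}\Big),\quad x\in D,\ s\ge0. \tag{3.3}$$

Then $G(x,0)=\Psi(x)$.

For a convex Lipschitz function $\psi$ on $Y$, define $G_\psi$ on $Y\times[0,+\infty)$ by the same formula. It is Lipschitz on bounded sets. It is also convex, because the perspective $(x,a)\mapsto a\psi(x/a)$ is convex for $a>0$.

We claim that $G_\psi$ is Gâteaux differentiable at every $(x,s)$ with $s>0$. On any line, $\psi$ is differentiable outside a countable set. By Fubini's theorem, almost surely $\psi$ has two-sided derivatives at $(x+s\xi)/(1+s)$ in all the directions $d_n$. The directions in which a continuous convex function has a two-sided derivative at a given point form a closed subspace. So $\psi$ is almost surely Gâteaux differentiable at that point. The claim follows from the chain rule, which applies since $\psi$ is Lipschitz, and from dominated convergence.

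Near a point $u\in R$, the function $\Psi|_D$ is the restriction of a convex Lipschitz function $\psi$ on $Y$, obtained by infimal convolution. Since $\xi\in D$ is bounded, $G(x,s)=G_\psi(x,s)$ for $x\in D$ near $u$ and small $s$.

By separability, we can therefore choose open balls $B_i=B(x_i,r_i)$, $i\ge1$, convex Lipschitz functions $\psi_i$, and numbers $s_i>0$, $L_i\ge1$ as follows:

- every point of $R$ belongs to balls $B_i$ of arbitrarily small radius;
- $G=G_{\psi_i}$ on $(D\cap B(x_i,2r_i))\times[0,s_i]$;
- $G_{\psi_i}$ is $L_i$-Lipschitz in $s$ on $B(x_i,2r_i)\times[0,s_i]$.

We may also take $(s_i)$ nonincreasing and $(L_i)$ nondecreasing.

*Step 3: a variable smoothing parameter.* Fix a smooth $\beta:[0,+\infty)\to[0,1]$ which equals $1$ near $0$, is positive on $[0,1)$, and vanishes on $[1,+\infty)$. Let $q(0)=q'(0)=0$ and $q''=|\beta''|$. The functions $q$ and $q\pm\beta$ are convex, nondecreasing, Lipschitz, and constant near $0$. Put

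$$\beta_i(x)=\beta(|x-x_i|/r_i),\qquad k_i(x)=q(|x-x_i|/r_i).$$

Then $k_i$ and $k_i\pm\beta_i$ are convex, Lipschitz, and Gâteaux differentiable on $Y$. Choose $0<c_i\le2^{-i}s_i$ so small that

$$\sum_ic_iL_i\big(k_i(0)+\operatorname{Lip}k_i+\operatorname{Lip}\beta_i\big)<+\infty.$$

For $\tau\in(0,1)$, define

$$\kappa=\sum_ic_iL_ik_i,\qquad \delta_\tau=\sum_{i:\ \inf_{B_i}\lambda>\tau}c_i\beta_i,\qquad \Psi_\tau(x)=G(x,\delta_\tau(x))+\kappa(x)\quad(x\in D).$$

The function $\kappa$ is convex, Lipschitz, and Gâteaux differentiable, and $\delta_\tau$ is a difference of two such functions. So both are strictly differentiable everywhere. The functions $\delta_\tau$ have a common Lipschitz constant and are nonincreasing in $\tau$. Moreover,

$$\delta_\tau(x)=0\ \text{ if }\lambda(x)\le\tau,\qquad \delta_\tau(x)>0\ \text{ if }x\in R\text{ and }\lambda(x)>\tau. \tag{3.4}$$

Fix $u\in R$, and let $i$ be the least index with $u\in\overline{B_i}$. Take a ball $V\subset B(x_i,2r_i)$ centered at $u$ which misses $\overline{B_j}$ for all $j<i$. On $V$ only the terms with $j\ge i$ contribute to $\delta_\tau$, so $\delta_\tau\le s_i$ there. Hence

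$$\Psi_\tau=G_{\psi_i}(\cdot,\delta_\tau(\cdot))+\kappa\quad\text{on }D\cap V. \tag{3.5}$$

In particular, the functions $\Psi_\tau$ are Lipschitz on $D\cap V$, uniformly in $\tau$. If $\tau<\lambda(u)$, then by (3.4) and Step 2 the right side of (3.5) is strictly differentiable at $u$.

We next show that $\Psi_\tau$ is convex on $D\cap V$. Let $x,y\in D\cap V$, $t\in[0,1]$, and $w=tx+(1-t)y$, and write $\Delta g=tg(x)+(1-t)g(y)-g(w)$. The convexity of $k_j\pm\beta_j$ gives $|\Delta\beta_j|\le\Delta k_j$. Therefore

$$L_i|\Delta\delta_\tau|\le\sum_{j\ge i}c_jL_j\,\Delta k_j\le\Delta\kappa,$$

and so

$$\begin{aligned}G_{\psi_i}(w,\delta_\tau(w))&\le G_{\psi_i}\big(w,\,t\delta_\tau(x)+(1-t)\delta_\tau(y)\big)+L_i|\Delta\delta_\tau|\\&\le tG_{\psi_i}(x,\delta_\tau(x))+(1-t)G_{\psi_i}(y,\delta_\tau(y))+\Delta\kappa.\end{aligned}$$

This says that $\Delta\Psi_\tau\ge0$. On a neighborhood of $S$ which does not depend on $\tau$, we have $\Psi_\tau=\Psi+\kappa$ by (3.4). Thus $\Psi_\tau$ is convex near each point of the convex set $D$, and hence on $D$.

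*Step 4: the new splitting.* Set

$$\tilde\Psi=\int_0^1\Psi_\tau\,d\tau\ \text{ on }D,\qquad \tilde\Psi=+\infty\ \text{ on }X\setminus D.$$

This function is convex and proper. The function $f=I-\tilde\Psi$ on $D$ is locally Lipschitz on $R$ and equals $\Phi-\kappa$ near $S$. Extended by $\Phi-\kappa$ to $C\setminus D$, it is therefore locally Lipschitz on $C$. Let $\tilde\Phi=\hat f$ be given by Lemma 3.2. Then $I=\tilde\Phi+\tilde\Psi$ on $X$, and $\tilde\Psi=I-\tilde\Phi$ is l.s.c. So $(\tilde\Phi,\tilde\Psi)$ is a splitting.

*Step 5: comparison of the slopes.* On $D\setminus R$, which does not meet $D_0$, all the slopes in (2.1) are infinite. Let $u\in R$ and $v\in D$. The sets $C$ and $D$ coincide near $u$, so the derivatives $g^*(u;v)$ may be computed on either. Put

$$e(\tau)=(I-\Psi_\tau)^*(u;v)+\Psi_\tau'(u;v-u).$$

If $\tau<\lambda(u)$, strict differentiability gives $e(\tau)=I^*(u;v)$. If $\tau>\lambda(u)$, then $\Psi_\tau=\Psi+\kappa$ near $u$, and so

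$$e(\tau)=(\Phi|_D)^*(u;v)+\Psi'(u;v-u)\le J(u;v).$$

Apply Lemma 3.2, then Fatou's lemma along a sequence realizing $f^*(u;v)$, and dominated convergence for $\tilde\Psi'(u;v-u)$. The uniform Lipschitz bound from (3.5) justifies the last two operations. We obtain

$$\tilde J(u;v)\le\int_0^1e(\tau)\,d\tau\le\lambda(u)I^*(u;v)+(1-\lambda(u))J(u;v). \tag{3.6}$$

By Lemma 3.1, the right side is at most $J(u;v)$. In view of (3.1), this gives $\sigma_{\Phi,\Psi}(u)\le\sigma_{\tilde\Phi,\tilde\Psi}(u)$.

If $u\in A$, then $\lambda(u)=1$, so $\tilde J(u;v)\le I^*(u;v)$ for all $v\in D$. Lemma 3.1 and (1.4) now yield $\sigma_{\tilde\Phi,\tilde\Psi}(u)=\sigma_I(u)$. If $u\notin A$, then

$$M<\sigma_{\Phi,\Psi}(u)\le\sigma_{\tilde\Phi,\tilde\Psi}(u)\le\sigma_I(u).$$

In both cases (2.1) holds. $\square$

## 4. Proofs of the remaining results

*Proof of Theorem 2.3.* Write $X=\mathbb R^2\times Z$ and $u=(x,y,z)$. The assertions are unaffected by renorming, up to the value of $c$, so we use the norm $|x|+|y|+\|z\|$. Put $s=x^2-y$.

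Choose $\chi\in C_c^\infty((1,3))$ with $\chi(2)=1$, and define on $\mathbb R^2$

$$\gamma(x,s)=\sum_{j\ge1}4^{-j}\chi(4^js)\sin(4^jx).$$

The terms have disjoint supports. The function $\gamma$ is continuous, vanishes for $s\le0$, and is smooth for $s>0$, with partial derivatives bounded by some $\Lambda\ge1$. Hence it is Lipschitz.

Fix $\rho>0$ with $\sqrt{2\rho}\le(3\Lambda)^{-2}$, and set

$$D=\{x^2+\|z\|^2\le2y\le2\rho\},\qquad \Phi_0(u)=y+\gamma(x,x^2-y).$$

Let

$$\Psi_0(u)=\max\{x^2y^{-3/4}-y^{1/4},\,0\}\quad\text{on }D\setminus\{0\},$$

with $\Psi_0(0)=0$ and $\Psi_0=+\infty$ off $D$. The function $x^2y^{-3/4}$ is convex for $y>0$, since its second derivative in $x$ is positive and its Hessian determinant is $\frac38x^2y^{-7/2}$. Also $0\le\Psi_0\le y^{1/4}$ on $D$. So $\Psi_0$ is convex and continuous on the closed convex set $D$, and $I=\Phi_0+\Psi_0$ is of type (1.1).

On $D\cap\{s\le0\}$ we have $I=y$. At a point of $D$ where $s>0$, the derivative of $I-y$ along the radial vector field $u$ is at least

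$$\tfrac54x^2y^{-3/4}-\tfrac14y^{1/4}-\Lambda(|x|+2x^2)\ge|x|^{1/2}-3\Lambda|x|\ge0.$$

Hence $t\mapsto I(tu)-ty$ is nondecreasing on $[0,1]$ for every $u\in D$. In particular $I\ge y\geq 0$ on $D$, and (i) follows. By the first inequality in (3.2), with $v=0$, we also get $I^\uparrow(u;-u)\le-y$. Since $\|u\|\le3\sqrt y$ on $D$, assertion (ii) holds with $c=1/9$.

Now let $(\Phi,\Psi)$ be any splitting of $I$, and let $\Phi$ be $L$-Lipschitz near $0$. Consider

$$\Sigma=\{(x,x^2,z):0<x<\epsilon,\ \|z\|<x\}.$$

We take $\epsilon$ so small that $\Sigma$ lies in the interior of $D$, that $\Phi$ is $L$-Lipschitz near each point of $\Sigma$, and that

$$\epsilon\le(4L+4)^{-1},\qquad \epsilon^{-3/2}\ge2L+2. \tag{4.1}$$

A locally Lipschitz function on an open subset of a separable Banach space is Gâteaux differentiable on a dense set [1]. We apply this to $(x,z)\mapsto\Psi(x,x^2,z)$, and let $u\in\Sigma$ correspond to a point of differentiability. All elements of $\partial\Psi(u)$ then agree on the tangent hyperplane to $\Sigma$ at $u$. So any two of them differ by a multiple of the functional $ds=2x\,dx-dy$.

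We show that $u$ is a critical point of the splitting. It suffices to prove that $0$ belongs to the convex set $E=\partial\Phi(u)+\partial\Psi(u)$. By Clarke's sum rule, $E$ contains the generalized gradient $\partial I(u)$.

Put $N=x^{-3/2}$. Approaching $u$ through $\{s<0\}$, we find

$$a:=dy=2x\,dx-ds\in\partial I(u).$$

We can also approach $u$ through points with $s=2\cdot4^{-j}$ and first coordinate in $4^{-j}(\pi+2\pi\mathbb Z)$. At these points $\nabla\gamma=(-1,0)$, and in the limit

$$b:=a-dx+N\,ds\in\partial I(u).$$

Write $a=p_1+q_1$ and $b=p_2+q_2$, with $p_1,p_2\in\partial\Phi(u)$ and $q_1,q_2\in\partial\Psi(u)$. Then $q_2-q_1=\mu\,ds$ for some $\mu\in\mathbb R$, and

$$p_2-p_1=-dx+(N-\mu)\,ds.$$

Evaluation at $(0,1,0)$ gives $|N-\mu|\le2L$. By (4.1), $\mu\ge2$.

The set $E$ contains $a$ and $p_1+q_2=a+\mu\,ds$. It therefore contains

$$2x\,dx+\theta\,ds\quad\text{for all }\theta\in[-1,1]. \tag{4.2}$$

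It also contains

$$p_2+q_1=(2x-1)\,dx+\nu\,ds,\quad\text{where }\nu=N-\mu-1,\ \ |\nu|\le2L+1. \tag{4.3}$$

Take $\theta=-2x\nu/(1-2x)$, which lies in $[-1,1]$ by (4.1). The convex combination of (4.2) and (4.3) with coefficients $1-2x$ and $2x$ is then $0$. This proves (iii).

If $\dim X=\infty$, a dense subset of $\Sigma$ is not relatively compact. Since $I$ is bounded on $D$, the condition $(PS)_h$ fails for every $h$. $\square$

*Proof of Theorem 2.4.* (i) The function $P=\Phi-\tilde\Phi$ is locally Lipschitz on $X$ and equals $\tilde\Psi-\Psi$ on $H^1$. For $w,\zeta\in H^1$, the function

$$t\mapsto P(w+t\zeta)+t^2\Psi(\zeta)=\tilde\Psi(w+t\zeta)-\Psi(w)-t(w,\zeta)_{H^1}$$

is convex. By density, the left side is convex in $t$ for every $w\in X$. The monotonicity of its difference quotients gives, for $u\in H^1$ and $r>0$,

$$P^0(u;\zeta)\le\frac{P(u+r\zeta)-P(u)}{r}+r\Psi(\zeta).$$

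Letting $r\to0^+$, we get $P^0(u;\zeta)\le\tilde\Psi'(u;\zeta)-\Psi'(u;\zeta)$. Since $\Phi^0\le\tilde\Phi^0+P^0$, it follows that $J\le\tilde J$. Now (3.1) yields (i).

(ii) Lipschitz functions with maximal generalized gradient are well known [4]. We need one which also vanishes on the set $K=\{\|u\|_{H^1}\le4\}$. This set is closed and has empty interior in $X$.

For $n\ge1$, let $F_n$ be a maximal $1/n$-separated subset of $\{w:\operatorname{dist}(w,K)=1/n\}$. Put $F=\bigcup_nF_n$ and $\Phi=\operatorname{dist}(\cdot,K\cup F)$. Each point of $F$ is isolated in $K\cup F$.

Each $u\in K$ lies in the closure of $F$. Indeed, there are points $w\notin K$ arbitrarily close to $u$, and for all large $n$ the segment $[u,w]$ contains a point at distance $1/n$ from $K$. That point is within $1/n$ of $F_n$. Since $\Phi=\|\cdot-p\|$ near each $p\in F$, we conclude that

$$\Phi^0(u;\zeta)=\|\zeta\|,\quad\forall u\in K,\ \zeta\in X.$$

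If $u\in H^2$ and $\|u-\Delta u\|\le1$, then $\|u\|_{H^1}\le1$ and $\Psi'(u;\zeta)\ge-\|\zeta\|$ for all $\zeta\in H^1$. Thus $u$ is a critical point of $(\Phi,\Psi)$ and, by (i), of every splitting. These points satisfy $I\le1/2$. They form a noncompact set, since it contains all translates of a nonzero function. So $(PS)_h$ always fails.

It remains to estimate $\sigma_I$. If $\|u\|_{H^1}\ge4$, then (3.2) with $v=0$ gives

$$I^\uparrow(u;-u)\le\|u\|-\Psi(u)\le-\tfrac14\|u\|_{H^1}^2.$$

If $\|u\|_{H^1}<4$, then $w\to u$ and $I(w)\to I(u)$ imply $\Psi(w)\to\Psi(u)$. Eventually both $w$ and $(1-t)w$ lie in $K$, where $\Phi=0$. The first inequality in (3.2) then gives $I^\uparrow(u;-u)\le-\|u\|^2_{H^1}$. In both cases $\sigma_I(u)\ge\|u\|/4$. $\square$

*Proof of Proposition 2.5.* Sufficiency is clear. Conversely, suppose that $I(u_n)$ is bounded and $(u_n)$ has no convergent subsequence, and fix a splitting $(\Phi,\Psi)$. By the Brøndsted-Rockafellar theorem, every $u\in D$ is a limit of points of $D_0$ at which $\Psi$ tends to $\Psi(u)$. So we may assume that there are $p_n\in\partial\Psi(u_n)$.

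After passing to a subsequence, there is a bounded weak\* null sequence $(\ell_n)\subset X^*$ with $\ell_n(u_n)=1$. If $(u_n)$ is unbounded, we arrange that $\|u_n\|\to\infty$ and take $\|\ell_n\|=1/\|u_n\|$. If it is bounded, take increasing finite-dimensional subspaces $E_n$ with dense union. Since $(u_n)$ is not relatively compact, a relabeled subsequence satisfies $\inf_n\operatorname{dist}(u_n,E_n)>0$. The Hahn-Banach theorem then gives uniformly bounded $\ell_n$ which vanish on $E_n$ and equal $1$ at $u_n$.

Let $L_n$ be a Lipschitz constant of $\Phi$ near $u_n$, and put $N_n=L_n+\|p_n\|$. Following a standard way of building convex functions from weak\* null sequences [3], define

$$g(x)=\sum_nN_n\max\big\{\|x-u_n\|+n(1+\|u_n\|)(2\ell_n(x)-1),\,0\big\}.$$

Every point has a bounded neighborhood on which $\ell_n\le1/4$ for all large $n$. So the sum is locally finite, and $g$ is convex and locally Lipschitz. Near $u_n$, the $n$th term is $N_n\|x-u_n\|$ plus an affine function. Hence

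$$g'(u_n;\zeta)+g'(u_n;-\zeta)\ge2N_n\|\zeta\|.$$

Since $(-g)^0(u_n;\zeta)=g'(u_n;-\zeta)$, the splitting $(\Phi-g,\Psi+g)$ satisfies

$$(\Phi-g)^0(u_n;\zeta)+(\Psi+g)'(u_n;\zeta)\ge(2N_n-L_n-\|p_n\|)\|\zeta\|\ge0.$$

All the points $u_n$ are critical for this splitting, so it violates $(PS)_h$. $\square$

*Remark 4.1.* The only property of $h$ used above is $h\ge0$. The divergence of the integral is needed for the coercivity theorems of [13, 20], which rest on Ekeland's principle [9], but plays no role in the choice of the splitting.
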